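\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lr}{\mathcal{L}_r}
\newcommand{\eps}{\varepsilon}
\newcommand{\cloc}{c_{\mathrm{loc}}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\relu}{\operatorname{relu}}

\title{\textbf{MAP Inference in Continuous Graphical Models:\\ Sharp Rates for Sparse Sums of Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
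\maketitle

\begin{abstract}
\noindent
We study the sparse sum-of-squares hierarchy, which bounds the minimum energy of a continuous graphical model by semidefinite programming. Its known rates of convergence have exponents that tend to zero as the treewidth grows. We show that, for every treewidth, the error at level $r$ is $O(r^{-2})$ on the cube and $O(r^{-\theta})$ under polynomial constraints with \L{}ojasiewicz exponent $\theta$, and that both exponents are optimal already with three variables. The proof is a rounding procedure, which also yields the exact worst-case rate $\Theta(1/r)$ for the layerwise verification of ReLU networks.
\end{abstract}

\section{Introduction}

Inference in a graphical model is tractable when the model splits into small pieces that exchange short messages. With discrete variables, a message is a finite table, and the junction tree algorithm is exact \citep[see, e.g.,][]{wj}. With continuous variables, a message is a function, and each piece is itself a non-convex problem. The sparse sum-of-squares hierarchy \citep{waki,lasserre} deals with both difficulties: it restricts the messages to polynomials of degree $2r$, and it certifies each piece by a sum of squares. It is a standard tool for large structured polynomial problems, including the certification of neural networks \citep{chen,newton}.

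Our aim is to determine how fast this hierarchy converges. We consider the maximum a posteriori (MAP) problem
\begin{equation}\label{eq:problem}
c_*=\min_{x\in S} f(x),\qquad f(x)=\sum_{a=1}^m f_a(x_{J_a}),\qquad S=\{x\in\X: g_1(x)\ge0,\dots,g_p(x)\ge0\},
\end{equation}
where $\X=[-1,1]^d$ and $S\neq\emptyset$. The \emph{bags} $J_1,\dots,J_m$ cover $\{1,\dots,d\}$ and have at most $w$ elements each, and every constraint $g_j$ is assigned to a bag that contains its variables. The bags form a \emph{junction tree} if, for each $a\ge2$, the separator $J_a\cap(J_1\cup\dots\cup J_{a-1})$ lies in a single earlier bag. A model of treewidth $w-1$ has such a family of bags.

On a junction tree, the hierarchy converges to $c_*$ \citep{lasserre,grimm}. The best rates we are aware of are due to \citet{kmr}. Without constraints, they bound the error by $O(r^{-2/(w+3)})$ for a strengthened hierarchy that may multiply the inequalities $1-x_i^2\ge0$ together. For the standard hierarchy with constraints, their exponent also tends to zero as $w$ grows. The dense hierarchy, which uses a single bag, behaves differently. Its exponent does not depend on the dimension \citep{ff,ls,br}, and optimal degree bounds have recently been obtained for it, including the rate $\Theta(r^{-4})$ on the sphere \citep{bgh}. This leaves open whether the sparse exponent has to deteriorate with the treewidth, and what its value is.

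\paragraph{Our Contribution.} We answer both questions (see Corollary~\ref{cor:summary}). Without constraints, the error of the standard sparse hierarchy is at most
\[
20\,\Big(\frac{w\log(16w)}{r}\Big)^2\,\|f\|_B,
\]
where $\|f\|_B$ is a weighted $\ell_1$ norm of the Chebyshev coefficients of $f$. With constraints of \L{}ojasiewicz exponent $\theta\in(0,1]$, the error is $O(r^{-\theta})$, and for ReLU networks it is $O(1/r)$. On graphs with cycles, the first bound holds for the distance to the local consistency relaxation.

All three exponents are optimal. A quadratic function of three variables has error $\Omega(r^{-2})$, and two linear constraints are enough to make the error $\Omega(1/r)$. The lower bound $\Omega(r^{-2})$ persists when $f$ has finitely many minimizers with positive definite Hessians, although the dense hierarchy is then exact at a finite level.

\section{Relaxations with Polynomial Messages}\label{sec:messages}

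We start without constraints, and with continuous potentials $f_a$. Call $(u_1,\dots,u_m)$ a family of \emph{messages} if $u_a$ is a continuous function of $x_{J_a}$ and $\sum_a u_a=0$ on $\X$. Adding messages to the potentials does not change $f$, which leads to the lower bound
\begin{equation}\label{eq:loc}
\cloc=\sup_{u_1,\dots,u_m}\ \sum_{a=1}^m\min_{\X}\,(f_a+u_a).
\end{equation}
This is the dual form of the local consistency relaxation \citep{wj,fix}. We recall when it is exact.

\begin{lemma}\label{lem:loc}
We have $\cloc\le c_*$, with equality if the bags form a junction tree.
\end{lemma}
\begin{proof}
A sum of minima is at most the minimum of the sum. On a junction tree, for $a=m,\dots,2$, minimize the current potential of bag $a$ over the variables outside its separator. Subtract the resulting continuous function from bag $a$, and add it to an earlier bag that contains the separator. At the end, the bags $a\ge2$ have minimum zero, and a minimizer of the first bag extends, bag by bag, at zero cost.
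\end{proof}

Let $b_t$ be the value of \eqref{eq:loc} when the messages are restricted to polynomials of degree at most $2t$ in each variable. The usual way to bound $\cloc-b_t$ is to approximate optimal messages uniformly. These are minima of smooth functions and have kinks, so the approximation costs $1/t$. We will instead apply one positive operator to the entire decomposition $f=\sum_a(f_a+u_a)$. Only the potentials then need to be approximated well.

\paragraph{The kernel.} Let $T_n$ be the Chebyshev polynomials and $\mu$ the arcsine law on $[-1,1]$. The Fej\'er--Korovkin kernel
\[
\psi(\xi)=\sum_{|n|\le 2t}\lambda_ne^{in\xi}\ \propto\ \Big|\sum_{j=0}^{2t}\sin\Big(\frac{(j+1)\pi}{2t+2}\Big)e^{ij\xi}\Big|^2
\]
is even and non-negative, with $\lambda_0=1$ and $\lambda_1=\cos\frac{\pi}{2t+2}$. Set $\lambda_n=0$ for $n>2t$. Since $1-\cos n\xi\le n^2(1-\cos\xi)$, we have for all $n\in\N$
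\begin{equation}\label{eq:lambda}
|\lambda_n|\le1,\qquad 0\le1-\lambda_n\le n^2(1-\lambda_1)\le\frac{\pi^2n^2}{8t^2}.
\end{equation}
Define
\[
\varphi(x,y)=1+2\sum_{n=1}^{2t}\lambda_nT_n(x)T_n(y),\qquad (Ku)(x)=\int_\X u(y)\prod_{i=1}^d\varphi(x_i,y_i)\,d\mu^{\otimes d}(y).
\]
We have $\varphi(\cos\alpha,\cos\beta)=\frac12\psi(\alpha-\beta)+\frac12\psi(\alpha+\beta)\ge0$. Thus $\varphi(\cos\alpha,\cdot)$ is the density, with respect to $\mu$, of $\cos(\alpha+\xi)$ when $\xi$ has density $\psi/2\pi$. The operator $K$ preserves constants and non-negativity on $\X$. It also preserves the bags: a function of $x_J$ is mapped to a polynomial in $x_J$, of degree at most $2t$ in each variable.

\begin{theorem}[Polynomial messages]\label{thm:messages}
For arbitrary bags and twice continuously differentiable potentials,
\[
0\le\cloc-b_t\le\frac{\pi^2}{8t^2}\sum_{a=1}^m\sum_{i\in J_a}\big(\|\partial_if_a\|_\infty+\|\partial_i^2f_a\|_\infty\big).
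\]
\end{theorem}
\begin{proof}
If $(u_a)$ is a family of messages, then so is $(Ku_a)$, and it is feasible for $b_t$. By positivity,
\[
f_a+Ku_a=K(f_a+u_a)-(Kf_a-f_a)\ge\min_\X(f_a+u_a)-\|Kf_a-f_a\|_\infty .
\]
For $x=\cos\alpha$ and $y=\cos(\alpha+\xi)$, we have $\E y=\lambda_1x$ and $\E(y-x)^2\le\E|e^{i\xi}-1|^2=2(1-\lambda_1)$. By Taylor's formula, smoothing coordinate $i$ alone changes $f_a$ by at most $(1-\lambda_1)(\|\partial_if_a\|_\infty+\|\partial_i^2f_a\|_\infty)$. Each coordinate operator is a contraction for $\|\cdot\|_\infty$, so these errors add up, and we conclude with \eqref{eq:lambda}.
\end{proof}

\subsection{The Sparse Hierarchy and Its Dual}

Computing $b_t$ still requires global minimization within each bag. We now replace this step by sums of squares and bring back the constraints. From here on, the $f_a$ and $g_j$ are polynomials of total degree at most $D$.

\begin{definition}[Sparse hierarchy]\label{def:hierarchy}
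Let $\M_n(J)$ be the cone of polynomials $\sigma_0+\sum_{i\in J}(1-x_i^2)\sigma_i$, where the $\sigma_i$ are sums of squares in $x_J$ and each term has degree at most $n$. Let $\Q_{a,r}$ be the sum of $\M_{2r}(J_a)$ and of the cone generated by the products $\sigma g_j$ of degree at most $2r$, where $g_j$ is assigned to bag $a$ and $\sigma$ is a sum of squares in $x_{J_a}$. The bound at level $r\ge D$ is
\[
c_r=\sup\{c\in\R:\ f-c\in\Q_{1,r}+\dots+\Q_{m,r}\}\ \le\ c_*.
\]
\end{definition}

This is a semidefinite program with blocks of size at most $\binom{w+r}{w}$. Our upper bounds carry over to any larger cones, for example those that contain products of constraints.

Let $\mathcal V_r$ be the span of the polynomials of degree at most $2r$ that depend on a single bag. Let $\Lr$ be the set of linear functionals $L$ on $\mathcal V_r$ with $L(1)=1$ that are non-negative on every $\Q_{a,r}$. We use two classical facts about univariate polynomials. One that is non-negative on $\R$ is a sum of squares. One of degree at most $2n$ that is non-negative on $[-R,R]$ equals $\sigma+(R^2-x^2)\sigma'$, with sums of squares of degrees at most $2n$ and $2n-2$ (the Markov--Luk\'acs theorem).

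\begin{lemma}\label{lem:dual}
We have $c_r=\min_{L\in\Lr}L(f)$. Moreover, let $v=\prod_{i\in J_a}v_i(x_i)$, where $|v_i|\le1$ on $[-1,1]$ and $\sum_i\deg v_i\le r$. Then $|L(v)|\le1$ for all $L\in\Lr$.
\end{lemma}
\begin{proof}
By Markov--Luk\'acs, $1-v^2=\sum_i(1-v_i^2)\prod_{l<i}v_l^2$ belongs to $\M_{2r}(J_a)$. If $v'$ is another such product, then
\[
2(1\pm vv')=(v\pm v')^2+(1-v^2)+(1-v'^2)\in\M_{2r}(J_a).
\]
Taking $v'=1$ proves the second claim. Every monomial of $\mathcal V_r$ has the form $vv'$, so $1$ is an interior point of the cone $\sum_a\Q_{a,r}$ in $\mathcal V_r$. Hence $c_r$ is finite, and $f-c_r$ is not an interior point. Separation gives a non-zero functional $L$ that is non-negative on the cone and has $L(f-c_r)\le0$. Since $1$ is interior, $L(1)>0$, and we can normalize $L$. Conversely, $L(f)\ge c_r$ for all $L\in\Lr$ by definition.
\end{proof}

\paragraph{The norms.} Write a polynomial as $u=\sum_{k\in\N^d}\hat u_kT_k$, where $T_k(x)=\prod_iT_{k_i}(x_i)$, and set
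\[
\|u\|_F=\sum_k|\hat u_k|,\qquad \|u\|_B=\sum_k\|k\|_2^2\,|\hat u_k| .
\]
The second quantity is a seminorm that vanishes on constants. We charge residuals to the $\ell_1$ norm of their coefficients and use its behavior under products, as \citet{wbr} and \citet{br} do for Fourier series. Since $T_kT_l=\prod_i\frac12(T_{k_i+l_i}+T_{|k_i-l_i|})$, we have $\|T_kT_l\|_B=\|k\|_2^2+\|l\|_2^2$, and therefore
\begin{equation}\label{eq:algebra}
\|u^2\|_B\le2\|u\|_F\|u\|_B .
\end{equation}

\section{Rounding the Relaxation}\label{sec:rounding}

We want to turn $L\in\Lr$ into a random point of $\X$. A natural candidate for the density of bag $a$ is $y\mapsto L(\prod_{i\in J_a}\varphi(x_i,y_i))$, because these functions have identical marginals wherever two bags overlap. There are two obstacles. The cone $\Q_{a,r}$ is not closed under products, so the candidate may be negative. Also, a constraint $g_j$ can be used only when it is multiplied by a sum of squares, which the kernel is not. The next lemma removes both obstacles if the factors are non-negative on a slightly larger interval.

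\begin{lemma}[Products are comparable to sums of squares]\label{lem:product}
Let $t\ge1$, $\tau=\log(16w)/(2t)$ and $|J|\le w$. For $i\in J$, let $u_i$ be a univariate polynomial of degree at most $2t$ that is non-negative on $[-\cosh\tau,\cosh\tau]$, and let $u=\prod_{i\in J}u_i(x_i)$. There is a sum of squares $s$ in $x_J$, of degree at most $4wt$, such that
\[
u-\tfrac12s\in\M_{4wt}(J)\qquad\text{and}\qquad\tfrac32s-u\in\M_{4wt}(J).
\]
\end{lemma}
\begin{proof}
Let $\eta=1/(3w)$, and consider the univariate polynomials
\[
G(x)=\cosh^2\tau-x^2,\qquad H(x)=\eta\sinh^2(\tau)\,T_t(x)^2 .
\]
On $[-1,1]$ we have $H\le\eta\sinh^2\tau\le\eta G$. We claim that $G+H\ge0$ on $\R$. This is clear for $|x|\le\cosh\tau$. Otherwise, $|x|=\cosh\beta$ with $\beta>\tau$. The function $\beta\mapsto\sinh(t\beta)/\sinh\beta$ is non-decreasing on $(0,\infty)$, and $\sinh(t\tau)\ge2\sqrt w-\frac18\ge\sqrt{3w}$. Hence
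\[
H(x)\ge\eta\sinh^2(\tau)\sinh^2(t\beta)\ge\eta\sinh^2(t\tau)\sinh^2\beta\ge x^2-1\ge-G(x).
\]
So $G+H$ is a sum of squares.

By Markov--Luk\'acs, $u_i=\sigma_i+G\sigma_i'$. Thus $u_i=a_i-b_i$, where $a_i=\sigma_i+(G+H)\sigma_i'$ and $b_i=H\sigma_i'$ are sums of squares of degree at most $4t$. On $[-1,1]$ we have $b_i\le\eta a_i$, and so $\eta a_i-b_i\in\M_{4t}(\{i\})$.

Let $s=\prod_{i\in J}a_i$ and, for $\emptyset\ne I\subseteq J$, let $s_I=\prod_{i\in I}b_i\prod_{i\in J\setminus I}a_i$. These are sums of squares, and
\[
\eta^{|I|}s-s_I=\sum_{i\in I}(\eta a_i-b_i)\prod_{l\in I,\,l<i}b_l\prod_{l\in I,\,l>i}\eta a_l\prod_{l\in J\setminus I}a_l\ \in\ \M_{4wt}(J).
\]
Therefore $\eta^{|I|}s\pm s_I\in\M_{4wt}(J)$ for both signs. Since $u-s=\sum_{I\neq\emptyset}(-1)^{|I|}s_I$, summing over $I$ gives
\[
\big((1+\eta)^{|J|}-1\big)s\pm(u-s)\in\M_{4wt}(J).
\]
The result follows because $(1+\eta)^w-1\le e^{1/3}-1<\frac12$.
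\end{proof}

\paragraph{The local densities.} For the rest of this section, let $r\ge\max\{2D,4w\}$ and $L\in\Lr$, and set
\[
t=\Big\lfloor\frac r{4w}\Big\rfloor,\qquad \tau=\frac{\log(16w)}{2t},\qquad\rho=\frac1{\cosh\tau},\qquad\delta_r=20\Big(\frac{w\log(16w)}r\Big)^2 .
\]
Since $t\ge r/(8w)$ and $1-\rho\le\tau^2/2$, the bound \eqref{eq:lambda} gives
\begin{equation}\label{eq:delta}
(1-\lambda_1)+(1-\rho)\le\frac{\pi^2+\log^2(16w)}{8t^2}\le\delta_r .
\end{equation}
We shrink the argument of the kernel and define, for $y\in[-1,1]^{J_a}$,
\[
(Pu)(x)=(Ku)(\rho x),\qquad\Phi_{a,y}(x)=\prod_{i\in J_a}\varphi(\rho x_i,y_i),\qquad\nu_a(y)=L(\Phi_{a,y}).
\]
Lemma~\ref{lem:product} applies to $\Phi_{a,y}$. It provides a sum of squares $s_{a,y}$ of degree at most $4wt\le r$. On polynomials in $x_{J_a}$ of degree at most $D$, define
\[
\langle u,v\rangle_y=L(uv\,s_{a,y}),\qquad \|u\|_y^2=\langle u,u\rangle_y.
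\]
Because $r+2D\le2r$, this form is positive semidefinite, and it satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12\|u\|_y^2\le L(u^2\Phi_{a,y})\le\tfrac32\|u\|_y^2,\qquad\langle g_j,1\rangle_y\ge0\ \text{ for $g_j$ assigned to bag $a$}.
\end{equation}
We next bound the bias and the variance of the kernel, as they are seen by $L$.

\begin{lemma}\label{lem:residual}
We have $|L(Pf-f)|\le\delta_r\|f\|_B$. Moreover, for every polynomial $g$ in $x_{J_a}$ of degree at most $D$,
\[
\int L\big((g-g(y))^2\,\Phi_{a,y}\big)\,d\mu^{\otimes J_a}(y)\le4\delta_r\|g\|_B^2 .
\]
\end{lemma}
\begin{proof}
We have $PT_k=\prod_iq_{k_i}(x_i)$ with $q_n(x)=\lambda_nT_n(\rho x)$. On $[-1,1]$, $|q_n|\le1$ and $|T_n'|\le n^2$, so \eqref{eq:lambda} and \eqref{eq:delta} give $|q_n-T_n|\le\delta_rn^2$. Let $k,l$ be supported in a common bag, with $\|k\|_1+\|l\|_1\le r$. Replace the factors of $T_k$ by those of $PT_k$ one at a time, and apply Lemma~\ref{lem:dual} to each difference. This gives
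\begin{equation}\label{eq:bias}
\big|L\big(T_l\,(PT_k-T_k)\big)\big|\le\delta_r\|k\|_2^2 .
\end{equation}
Every Chebyshev term of $f$ is supported in a bag, so the case $l=0$ proves the first claim.

For the second claim, we may subtract a constant from $g$ and assume $\hat g_0=0$, so that $\|g\|_F\le\|g\|_B$. The integral equals
\[
L\big(g^2-2gPg+P(g^2)\big)=L\big(P(g^2)-g^2\big)-2L\big(g\,(Pg-g)\big).
\]
By \eqref{eq:bias} and $2D\le r$, this is at most $\delta_r\|g^2\|_B+2\delta_r\|g\|_F\|g\|_B$. We conclude with \eqref{eq:algebra}.
\end{proof}

We can now state the main result of this section. We write $z_-=\max\{-z,0\}$.

\begin{theorem}[Rounding]\label{thm:rounding}
Let $r\ge\max\{2D,4w\}$ and $L\in\Lr$. Each $\nu_a$ is a probability density with respect to $\mu^{\otimes J_a}$, and any two of them have the same marginal on their common variables. Moreover,
\[
\sum_{a=1}^m\E_{\nu_a}[f_a]\le L(f)+\delta_r\|f\|_B,\qquad\E_{\nu_a}\big[(g_j)_-^2\big]\le12\,\delta_r\|g_j\|_B^2\ \text{ for $g_j$ assigned to bag $a$}.
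\]
If the bags form a junction tree, there is a random point $Y\in\X$ such that $Y_{J_a}$ has density $\nu_a$ for every $a$.
\end{theorem}
\begin{proof}
Taking $u=1$ in \eqref{eq:sandwich} shows that $\nu_a\ge0$. Integrating over $y_i$ removes the $i$-th factor of $\Phi_{a,y}$. So the marginal of $\nu_a$ on $J\subseteq J_a$ is $L(\prod_{i\in J}\varphi(\rho x_i,y_i))$, which does not depend on $a$ and equals $1$ for $J=\emptyset$. By linearity,
\begin{equation}\label{eq:transfer}
\E_{\nu_a}[u]=L(Pu)\qquad\text{for every continuous function $u$ of $x_{J_a}$}.
\end{equation}
The bound on the objective now follows from Lemma~\ref{lem:residual}.

Let $g=g_j$ be assigned to bag $a$, and suppose $g(y)<0$. By \eqref{eq:sandwich} and Cauchy--Schwarz,
\[
|g(y)|\,\|1\|_y^2\le\langle g-g(y),1\rangle_y\le\|g-g(y)\|_y\|1\|_y .
\]
Thus $g(y)_-\|1\|_y\le\|g-g(y)\|_y$ for every $y$. Using both sides of \eqref{eq:sandwich},
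\begin{equation}\label{eq:pointwise}
g(y)_-^2\,\nu_a(y)\le\tfrac32\,g(y)_-^2\|1\|_y^2\le\tfrac32\|g-g(y)\|_y^2\le3L\big((g-g(y))^2\Phi_{a,y}\big).
\end{equation}
We integrate the two ends and apply Lemma~\ref{lem:residual}.

On a junction tree, draw $Y_{J_1}$ from $\nu_1$. For $a=2,\dots,m$, draw the new variables of bag $a$ from $\nu_a$ conditionally on the separator. The separator lies in an earlier bag, so by induction it has the right law, and $Y_{J_a}$ has density $\nu_a$.
\end{proof}

The marginals agree exactly, so no error accumulates as $Y$ is sampled along the tree.

\section{Rates of Convergence}\label{sec:rates}

We now apply Theorem~\ref{thm:rounding} to a functional with $L(f)=c_r$, which exists by Lemma~\ref{lem:dual}.

\begin{theorem}[Rate on the cube]\label{thm:cube}
Suppose there are no constraints $g_j$. For arbitrary bags and all $r\ge2D$,
\[
0\le\cloc-c_r\le20\Big(\frac{w\log(16w)}r\Big)^2\|f\|_B .
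\]
On a junction tree, the same bound holds for $c_*-c_r$.
\end{theorem}
\begin{proof}
If $f-c=\sum_a\sigma_a$ with $\sigma_a\in\Q_{a,r}$, the messages $u_a=\sigma_a-f_a+c/m$ show that $c\le\cloc$. For the upper bound, suppose first that $r\ge4w$. For any family of messages, \eqref{eq:transfer} gives $\sum_a\E_{\nu_a}[u_a]=L(P\sum_au_a)=0$. Hence
\[
\sum_a\min_\X(f_a+u_a)\le\sum_a\E_{\nu_a}[f_a]\le c_r+\delta_r\|f\|_B .
\]
If $r<4w$, then $\delta_r>1$. In this case $\cloc\le c_*\le\int f\,d\mu^{\otimes d}=\hat f_0$, while $c_r\ge\hat f_0-\|f\|_B$ by Lemma~\ref{lem:dual}. The last claim follows from Lemma~\ref{lem:loc}.
\end{proof}

The number of variables and the shape of the tree enter only through $\|f\|_B\le\sum_a\|f_a\|_B$. For fixed $w$ and uniformly bounded $\|f_a\|_B$, an error of $\eps$ per bag is therefore reached at a level $r=O(\eps^{-1/2})$ that does not depend on the size of the model. For a fixed instance, the semidefinite blocks have size $O(\eps^{-w/2})$, whereas the rate $r^{-2/(w+3)}$ gives $O(\eps^{-w(w+3)/2})$. On a junction tree, with $r\ge4w$, the rounding also returns a point whose certified gap satisfies $\E[f(Y)]-c_r\le\delta_r\|f\|_B$.

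\paragraph{Constraints.} With constraints, $Y$ is only nearly feasible, and we need to know how much a small violation can lower the objective. Let $\viol(x)=(\sum_jg_j(x)_-^2)^{1/2}$. We say that the problem has \emph{exponent} $\theta\in(0,1]$ if, for some $\Lambda\ge0$,
\begin{equation}\label{eq:loja}
c_*\le f(x)+\Lambda\viol(x)^\theta\qquad\text{for all }x\in\X .
\end{equation}
Since $f$ is Lipschitz on $\X$, this follows from an error bound $\operatorname{dist}(x,S)\le C\viol(x)^\theta$. By the \L{}ojasiewicz inequality, such a bound always holds for some $\theta\in(0,1]$. For linear constraints it holds with $\theta=1$ \citep{hoffman}.

\begin{theorem}[Rate under constraints]\label{thm:constraints}
Suppose that the bags form a junction tree and that \eqref{eq:loja} holds. For all $r\ge\max\{2D,4w\}$,
\[
0\le c_*-c_r\le\delta_r\|f\|_B+\Lambda\Big(12\,\delta_r\sum_{j=1}^p\|g_j\|_B^2\Big)^{\theta/2}=O(r^{-\theta}).
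\]
\end{theorem}
\begin{proof}
By \eqref{eq:loja} and Jensen's inequality, $c_*\le\E[f(Y)]+\Lambda(\E[\viol(Y)^2])^{\theta/2}$. Theorem~\ref{thm:rounding} bounds both terms.
\end{proof}

\paragraph{ReLU networks.} Consider a network $h_l=\relu(W_lh_{l-1}+\beta_l)$, $l=1,\dots,m$, with input $h_0$ in the cube. By positive homogeneity, we may rescale the neurons so that each layer maps the cube into the cube. The \emph{layerwise relaxation} has variables $(h_0,\dots,h_m)$ and bags $(h_{l-1},h_l)$. For a neuron with value $U$ and pre-activation $Z$, let $U'=U-Z$. The equation $U=\relu(Z)$ is encoded, as in \citet{rsl}, by
\[
U\ge0,\qquad U'\ge0,\qquad -UU'\ge0 .
\]
The last constraint is degenerate at the kink, so an error bound holds in general only with $\theta=\frac12$. A direct use of \eqref{eq:sandwich} does better.

\begin{theorem}[Rate for ReLU networks]\label{thm:relu}
For every such network and every polynomial objective of the form \eqref{eq:problem}, the layerwise relaxation satisfies $c_*-c_r=O(1/r)$.
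\end{theorem}

The proof is in Appendix~\ref{app:relu}. It shows that $Y$ satisfies each equation $U=\relu(Z)$ up to a mean squared error $O(\delta_r)$, and then runs the network on the sampled input.

\section{Matching Lower Bounds}\label{sec:lower}

Our examples have variables $(x,y,z)$, two bags $(x,y)$ and $(y,z)$, and $c_*=0$. Let $V_1(y)=\min_xf_1(x,y)$ and $V_2(y)=\min_zf_2(y,z)$, where each minimum is subject to the cube and to the constraints of its own bag. Suppose that $f+\eps=\sigma_1+\sigma_2$ with $\sigma_a\in\Q_{a,r}$. The polynomial $u=f_1+\eps-\sigma_1=\sigma_2-f_2$ depends on $y$ alone, has degree at most $2r$, and satisfies
\begin{equation}\label{eq:forced}
-V_2\le u\le V_1+\eps .
\end{equation}
If $V_1=-V_2$, then $u$ must approximate $V_1$ uniformly within $\eps$. We combine this with the following form of Bernstein's classical lower bound, which is proved in Appendix~\ref{app:bernstein}.

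\begin{lemma}\label{lem:bernstein}
Let $\theta>0$, and let $V(\pm y)=V(\pm1)\,y^\theta$ for $y\in[0,1]$. If $V$ is not a polynomial on $[-1,1]$, there is $c>0$ such that $\max_{[-1,1]}|V-u|\ge c\,n^{-\theta}$ for all $n\ge1$ and all polynomials $u$ of degree at most $n$.
\end{lemma}

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
In each of the following classes there is a fixed instance with two bags, and a constant $c>0$, such that the stated bound holds for all $r\ge D$.
\begin{enumerate}
\item[(a)] Quadratics in three variables on the cube: $c_*-c_r\ge c\,r^{-2}$.
\item[(b)] Quartics in four variables on the cube, with finitely many minimizers, all interior and with positive definite Hessian: $c_*-c_r\ge c\,r^{-2}$.
\item[(c)] Problems in three variables with exponent $\theta$, for any rational $\theta\in(0,1]$ with odd denominator: $c_*-c_r\ge c\,r^{-\theta}$. For $\theta=1$ the constraints are linear.
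\item[(d)] Layerwise relaxations of ReLU networks with two inputs and three neurons, with an objective that is affine in the inputs and outputs: $c_*-c_r\ge c/r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is proved in Appendix~\ref{app:hessian}. For the other parts, we give an instance with $V_1=-V_2=V$ on $[-1,1]$. Then $c_*=0$, and the bound follows from \eqref{eq:forced} and Lemma~\ref{lem:bernstein}.

(a) Let $\bar x=(1+x)/2$ and $\bar z=(1+z)/2$, which range over $[0,1]$. Take $f_1=(\bar x-y)^2$ and $f_2=(\bar z+y)^2-y^2$. Then $V(y)=y_-^2$.

(c) For $\theta=1$, take $f_1=x$ with the constraints $x\pm y\ge0$, and $f_2=yz$. Then $V(y)=|y|$, and $f\ge x-|y|\ge-\viol$ on the cube. For $\theta=n_1/n_2<1$ with $n_2$ odd, take $f_1=x^{n_1}$ with the constraints $\pm(x^{n_2}-y)\ge0$, and $f_2=-z^{n_1}$ with the constraints $\pm(z^{n_2}-y)\ge0$. Then $V(y)=(y^{1/n_2})^{n_1}$, with the real root. Since $|V(y)-V(y')|\le2|y-y'|^\theta$, we have $f=V(x^{n_2})-V(z^{n_2})\ge-4\viol^\theta$ on the cube.

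(d) Take inputs $x_1,x_2$, one hidden neuron $h=\relu((x_1+x_2+2)/4)$, and outputs $z_\pm=\relu(\pm y/3)$, where $y=2h-1$. Let $f_1=1+(x_1-x_2)/2$ and $f_2=-3(z_++z_-)$. In the first bag, $y=(x_1+x_2)/2$, and the input cube is described by $|y|+|x_1-x_2|/2\le1$. Hence $V(y)=|y|$.
\end{proof}

These arguments use only the degree of $\sigma_a$ and its non-negativity on the feasible set of its bag. They therefore apply to any stronger local certificates, and (a) shows that the exponent in Theorem~\ref{thm:messages} is optimal too. The loss comes from the separation into bags. Indeed, the function in (a) equals $(\bar x-\bar z-y)^2+2\bar x\bar z$, which is visibly non-negative once $x$ and $z$ may appear together.

The dependence on $w$ in Theorem~\ref{thm:cube} is also nearly optimal. The next result, proved in Appendix~\ref{app:width}, rescales the known lower bounds for parity equations. Here the polynomial is allowed to depend on $r$.

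\begin{theorem}[Dependence on the bag size]\label{thm:width}
There are absolute constants $c,w_0>0$ such that, for all $r\ge w\ge w_0$, some non-constant polynomial $f$ of degree at most $r/2$, on a single bag of size $w$ without constraints, satisfies $c_*-c_r\ge c\,(w/r)^2\|f\|_B$.
\end{theorem}

We collect the upper and lower bounds in one statement.

\begin{corollary}\label{cor:summary}
For every $w\ge2$, the largest $\alpha$ such that $c_*-c_r=O(r^{-\alpha})$ for all instances on junction trees with bags of size at most $w$ is
\begin{enumerate}
\item $\alpha=2$ on the cube;
\item $\alpha=1$ under linear constraints;
\item $\alpha=\theta$ for problems with exponent $\theta$, for every $\theta\in(0,1]$.
\end{enumerate}
For layerwise relaxations of ReLU networks with $w\ge3$, it is $\alpha=1$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:cube}, \ref{thm:constraints}, \ref{thm:relu} and \ref{thm:lower}. For the third item, rationals with odd denominator are dense, and a problem with exponent $\theta'\ge\theta$ also has exponent $\theta$ because $\viol$ is bounded on $\X$.
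\end{proof}

\section{Discussion}

\paragraph{Comparison to previous work on sparse relaxations.} \citet{grimm} and \citet{kmr} first approximate the messages by polynomials and then certify each bag. The polynomials to be certified have degrees that grow as the error decreases, and this is where the bag size enters the exponent. In our argument, only $f$ and the $g_j$ are approximated. For polynomial messages with exact minimization in each bag, \citet{fix} and \citet{bauermeister} obtain errors of order $1/t$ under Lipschitz assumptions. Theorem~\ref{thm:messages} gives $1/t^2$ for smooth potentials, and Theorem~\ref{thm:lower}(a) shows that further smoothness does not help.

\citet{nqtz} characterize finite convergence of the sparse hierarchy through the existence of suitable polynomial messages, and show that it can fail. The inequality \eqref{eq:forced} is a quantitative use of the same obstruction. Theorem~\ref{thm:lower}(b) shows that the second-order conditions which give finite or exponential convergence for a single bag \citep{nie,br} do not improve the sparse exponent.

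\paragraph{Comparison to previous work on dense relaxations.} Positive polynomial kernels are the basis of the $O(r^{-2})$ bounds of \citet{ff}, \citet{ls} and \citet{br}. What we add is that a product kernel turns a sparse functional into exactly consistent distributions, with controlled violation of the constraints. Reweighting a functional by a sum of squares, as in \eqref{eq:sandwich}, is a known rounding device \citep{bks}. Enlarging the cube in order to avoid products of its inequalities is an idea of \citet{bs}, who obtained the rate $O(1/r)$. \citet{gkv} improved this to $O(\log^3r/r^2)$ with squared kernels. Lemma~\ref{lem:product} needs an enlargement of only $O(r^{-2})$ for fixed $w$, and it gives a two-sided comparison. We do not claim new exponents for a single bag, for which we refer to \citet{bgh} and \citet{zg}.

\paragraph{Remaining questions.} A factor $\log^2w$ separates Theorems~\ref{thm:cube} and~\ref{thm:width}. Under constraints, $\theta$ and $\Lambda$ are properties of the whole feasible set, and they may deteriorate with the length of the tree. Likewise, the constant in Theorem~\ref{thm:relu} involves products of the norms of the layers. We have not determined the optimal constants in these two results.

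\begin{thebibliography}{99}\small

\bibitem[Bach and Rudi(2023)]{br} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. \emph{SIAM Journal on Optimization}, 2023.

\bibitem[Baldi and Slot(2024)]{bs} L.~Baldi and L.~Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. \emph{SIAM Journal on Applied Algebra and Geometry}, 2024.

\bibitem[Barak et~al.(2014)]{bks} B.~Barak, J.~Kelner, and D.~Steurer. Rounding sum-of-squares relaxations. In \emph{STOC}, 2014.

\bibitem[Bauermeister et~al.(2022)]{bauermeister} H.~Bauermeister, E.~Laude, T.~M\"ollenhoff, M.~Moeller, and D.~Cremers. Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields. \emph{SIAM Journal on Imaging Sciences}, 2022.

\bibitem[Blomenhofer et~al.(2026)]{bgh} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

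\bibitem[Chen et~al.(2020)]{chen} T.~Chen, J.~B. Lasserre, V.~Magron, and E.~Pauwels. Semialgebraic optimization for Lipschitz constants of ReLU networks. In \emph{NeurIPS}, 2020.

\bibitem[Fang and Fawzi(2021)]{ff} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Mathematical Programming}, 2021.

\bibitem[Fix and Agarwal(2014)]{fix} A.~Fix and S.~Agarwal. Duality and the continuous graphical model. In \emph{ECCV}, 2014.

\bibitem[Gribling et~al.(2026)]{gkv} S.~Gribling, E.~de~Klerk, and J.~C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.

\bibitem[Grigoriev(2001)]{grigoriev} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 2001.

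\bibitem[Grimm et~al.(2007)]{grimm} D.~Grimm, T.~Netzer, and M.~Schweighofer. A note on the representation of positive polynomials with structured sparsity. \emph{Archiv der Mathematik}, 2007.

\bibitem[Hoffman(1952)]{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 1952.

\bibitem[Korda et~al.(2025)]{kmr} M.~Korda, V.~Magron, and R.~R\'ios-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. \emph{Mathematical Programming}, 2025.

\bibitem[Lasserre(2006)]{lasserre} J.~B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. \emph{SIAM Journal on Optimization}, 2006.

\bibitem[Laurent and Slot(2023)]{ls} M.~Laurent and L.~Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optimization Letters}, 2023.

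\bibitem[Newton and Papachristodoulou(2023)]{newton} M.~Newton and A.~Papachristodoulou. Sparse polynomial optimisation for neural network verification. \emph{Automatica}, 2023.

\bibitem[Nie(2014)]{nie} J.~Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. \emph{Mathematical Programming}, 2014.

\bibitem[Nie et~al.(2024)]{nqtz} J.~Nie, Z.~Qu, X.~Tang, and L.~Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv preprint, 2024.

\bibitem[Raghunathan et~al.(2018)]{rsl} A.~Raghunathan, J.~Steinhardt, and P.~Liang. Semidefinite relaxations for certifying robustness to adversarial examples. In \emph{NeurIPS}, 2018.

\bibitem[Schoenebeck(2008)]{schoenebeck} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem[Wainwright and Jordan(2008)]{wj} M.~J. Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Foundations and Trends in Machine Learning}, 2008.

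\bibitem[Waki et~al.(2006)]{waki} H.~Waki, S.~Kim, M.~Kojima, and M.~Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. \emph{SIAM Journal on Optimization}, 2006.

\bibitem[Woodworth et~al.(2022)]{wbr} B.~Woodworth, F.~Bach, and A.~Rudi. Non-convex optimization with certificates and fast rates through kernel sums of squares. In \emph{COLT}, 2022.

\bibitem[Zhao and Gan(2026)]{zg} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

\begin{proof}
Let $r\ge\max\{2D,4w\}$, let $L\in\Lr$ be optimal, and let $Y=(Y_0,\dots,Y_m)$ be given by Theorem~\ref{thm:rounding}. Fix a neuron, with affine forms $U,U'$ and constraints assigned to bag $a$. Its residual is $U-\relu(Z)=\min\{U,U'\}$. Fix $y\in[-1,1]^{J_a}$ and write
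\[
U=U(y)+A,\qquad U'=U'(y)+A',\qquad \omega^2=\|A\|_y^2+\|A'\|_y^2 .
\]
We claim that
\begin{equation}\label{eq:relu}
|\min\{U(y),U'(y)\}|\cdot\|1\|_y\le\omega .
\end{equation}
If the minimum is negative, this follows from the constraints $U\ge0$ and $U'\ge0$, as in the proof of Theorem~\ref{thm:rounding}. Otherwise we use the third constraint. It gives $\langle U,U'\rangle_y\le0$, that is, $\|U+U'\|_y\le\|U-U'\|_y$. By the triangle inequality and the parallelogram law,
\[
\big(U(y)+U'(y)-|U(y)-U'(y)|\big)\|1\|_y\le\|A+A'\|_y+\|A-A'\|_y\le2\omega,
\]
which is \eqref{eq:relu}. We square \eqref{eq:relu}, apply \eqref{eq:sandwich} as in \eqref{eq:pointwise}, and integrate using Lemma~\ref{lem:residual}:
\[
\E_{\nu_a}\big[(U-\relu(Z))^2\big]\le12\,\delta_r\big(\|U\|_B^2+\|U'\|_B^2\big).
\]
Hence the residuals $R_l=Y_l-\relu(W_lY_{l-1}+\beta_l)$ satisfy $\E\|R_l\|_2=O(1/r)$.

Let $\hat Y\in S$ be obtained by running the network on the input $\hat Y_0=Y_0$. Then
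\[
\|Y_l-\hat Y_l\|_2\le\|R_l\|_2+\|W_l\|_{\mathrm{op}}\|Y_{l-1}-\hat Y_{l-1}\|_2,
\]
so $\E\|Y-\hat Y\|_2=O(1/r)$. Since $f$ is Lipschitz on $\X$,
\[
c_*\le\E[f(\hat Y)]\le\E[f(Y)]+O(1/r)\le c_r+O(1/r).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:bernstein}}\label{app:bernstein}

In this appendix and the next, $\|\cdot\|_\infty$ is the uniform norm on $[-1,1]$. We use Bernstein's growth inequality: a polynomial $v$ of degree at most $n$ is bounded by $e^{n\beta}\|v\|_\infty$ inside the ellipse with semi-axes $\cosh\beta$ and $\sinh\beta$. This ellipse contains the disc of radius $\beta$, so
\begin{equation}\label{eq:growth}
|v(\zeta)|\le e^{n|\zeta|}\|v\|_\infty\qquad\text{for all }\zeta\in\mathbb C .
\end{equation}

\begin{proof}
Let $u=\sum_ju_jy^j$ and $E=\|V-u\|_\infty$. Since $V(y)=2^\theta V(y/2)$, the polynomial $v(y)=u(y)-2^\theta u(y/2)$ satisfies $\|v\|_\infty\le(1+2^\theta)E$. Its coefficients are $v_j=(1-2^{\theta-j})u_j$. By \eqref{eq:growth} and Cauchy's estimate on the circle of radius $2/n$, we have $|v_j|\le e^2(n/2)^j\|v\|_\infty$. The numbers $|1-2^{\theta-j}|$, for integers $j\neq\theta$, are bounded away from zero. Hence $\sum_{j\ne\theta}|u_j|n^{-j}\le C_\theta E$, where $C_\theta$ depends only on $\theta$. Evaluating $V-u$ at $\pm1/n$ gives
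\[
\max_\pm\big|V(\pm1)-u_\theta(\pm1)^\theta\big|\le(1+C_\theta)\,E\,n^\theta,
\]
where the term with $u_\theta$ is absent if $\theta$ is not an integer. Since $V$ is not a polynomial, the left-hand side has a positive lower bound that does not depend on $u_\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}(b)}\label{app:hessian}

\begin{proof}
The separator is now $y=(y_1,y_2)$. Let
\begin{align*}
f_1(x,y)&=2(4x^2-1)^2+\tfrac78\|y\|_2^2+2x(y_1^2-y_2^2),\\
f_2(y,z)&=2(4z^2-1)^2+\tfrac78\|y\|_2^2+4zy_1y_2 .
\end{align*}
We first locate the minimizers. We then show that a message must decrease along the axes and increase along the diagonals, and that a polynomial cannot do so at scales well below $1/r$.

\paragraph{Step 1. The minimizers.} Let $\kappa=4x^2+4z^2-2$. Since $(y_1^2-y_2^2)^2+(2y_1y_2)^2=\|y\|_2^4$,
\[
f\ge2(4x^2-1)^2+2(4z^2-1)^2+\big(\tfrac74-\sqrt{2+\kappa}\big)\|y\|_2^2 .
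\]
If $\kappa\le1$, the last coefficient is positive. If $\kappa>1$, the first two terms sum to at least $\kappa^2$. The last term is then at least $-\kappa/\sqrt2$, because $\|y\|_2^2\le2$ and $\sqrt{2+\kappa}\le\sqrt2+\kappa/(2\sqrt2)$, so $f>0$. Thus $c_*=0$, and the minimizers are the four points with $x,z\in\{\pm\frac12\}$ and $y=0$. At each of them the Hessian is block diagonal. Its entries for $x$ and $z$ are positive, and its block for $y$ has eigenvalues $2(\frac74\pm\sqrt2)>0$.

\paragraph{Step 2. The message.} Let $u$ and $\eps\ge0$ be as in \eqref{eq:forced}. Choosing $x,z\in\{\pm\frac12\}$ gives
\[
2|y_1y_2|-\tfrac78\|y\|_2^2\le u(y)\le\eps+\tfrac78\|y\|_2^2-|y_1^2-y_2^2| .
\]
Let $e_l=(\cos\frac{l\pi}4,\sin\frac{l\pi}4)$, and define the univariate polynomial $\Delta(s)=\sum_{l=0}^7(-1)^{l+1}u(se_l)$. For $s\in[-1,1]$, we have $u(se_l)\ge s^2/8$ for odd $l$ and $u(se_l)\le\eps-s^2/8$ for even $l$. Also $|u(se_l)|\le\eps+s^2$ for all $l$. Therefore
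\[
\Delta(s)\ge s^2-4\eps,\qquad|\Delta(s)|\le8(\eps+s^2).
\]
The alternating sum over these eight directions annihilates trigonometric polynomials of degree at most three. Hence $\Delta$ vanishes to order at least four at $0$.

\paragraph{Step 3. Conclusion.} Let $N=2r+1$. We may assume $\eps\le N^{-2}$, since otherwise there is nothing to prove. As $N$ is odd, $\chi(s)=T_N(s)/(Ns)$ is a polynomial and $|T_N(s)|=|\sin(N\arcsin s)|$. So $|\chi(s)|\le\min\{1,1/(N|s|)\}$ on $[-1,1]$, and $\chi(s)^2\ge\frac12$ for $|s|\le1/(2N)$.

The polynomial $v=\Delta\chi^2$ has degree at most $3N$, vanishes to order at least four at $0$, and satisfies $\|v\|_\infty\le16N^{-2}$. By \eqref{eq:growth}, $|v|\le16e^3N^{-2}$ on the circle of radius $1/N$. Apply the maximum principle to $v(\zeta)/\zeta^4$. At $s=1/(40N)$, this gives
\[
s^2-4\eps\le2|v(s)|\le32e^3N^{-2}(Ns)^4=\frac{32e^3}{1600}\,s^2\le\frac{s^2}2 .
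\]
Hence $\eps\ge s^2/8=1/(12800\,N^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}

We use the following theorem of \citet{grigoriev} and \citet{schoenebeck}. There is $\gamma\in(0,1]$ such that, for all large $w$, there are triples $I_1,\dots,I_M\subseteq\{1,\dots,w\}$ and signs $s_1,\dots,s_M$ with two properties.
\begin{enumerate}
\item No $b\in\{\pm1\}^w$ satisfies more than $3M/4$ of the equations $\prod_{i\in I_e}b_i=s_e$.
\item There is a linear functional $\tilde\E$ on real functions on $\{\pm1\}^w$ such that $\tilde\E[1]=1$, $\tilde\E[\prod_{i\in I_e}b_i]=s_e$ for all $e$, and $\tilde\E[v^2]\ge0$ whenever $\deg v\le\gamma w$.
\end{enumerate}

\begin{proof}
Let $n=\lceil2r/(\gamma w)\rceil\le3r/(\gamma w)$ and
\[
f(x)=-\sum_{e=1}^Ms_e\prod_{i\in I_e}T_n(x_i).
\]
Then $\|f\|_B\le3n^2M$, and $\deg f\le3n\le r/2$ once $w\ge18/\gamma$. The function $f$ is multilinear in the quantities $T_n(x_i)\in[-1,1]$, so the first property gives $c_*\ge-M/2$.

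For $b\in\{\pm1\}^w$, let $\E_b$ be the expectation over independent angles $\alpha_1,\dots,\alpha_w$, where $\alpha_l$ is uniform on the $n$ solutions of $e^{in\alpha_l}=b_l$. Define
\[
L(u)=\tilde\E\big[b\mapsto\E_b\,u(\cos\alpha_1,\dots,\cos\alpha_w)\big].
\]
Then $L(1)=1$ and $L(f)=-M$. In particular, $f$ is not constant.

It remains to check positivity. After the substitution $x_l=\cos\alpha_l$, every element of $\M_{2r}(\{1,\dots,w\})$ is a sum of terms $|v|^2$, where $v=\sum_{\|k\|_1\le r}v_ke^{ik^\top\alpha}$. Write each frequency uniquely as $k=j+nk'$, with integer vectors $j\in(-n/2,n/2]^w$ and $k'$. On the support of $\E_b$,
\[
v=\sum_je^{ij^\top\alpha}\,v^{(j)}(b),\qquad v^{(j)}(b)=\sum_{k'}v_{j+nk'}\prod_lb_l^{k'_l}.
\]
If $k'_l\ne0$ then $|k_l|\ge n/2$, so $v^{(j)}$ has degree at most $2r/n\le\gamma w$ on $\{\pm1\}^w$. The functions $e^{ij^\top\alpha}$ are orthonormal under $\E_b$, so $\E_b|v|^2=\sum_j|v^{(j)}(b)|^2$. The second property, applied to real and imaginary parts, shows that $L\in\Lr$. Hence $c_r\le-M$, and
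\[
c_*-c_r\ge\frac M2\ge\frac{\|f\|_B}{6n^2}\ge\frac{\gamma^2}{54}\Big(\frac wr\Big)^2\|f\|_B.\qedhere
\]
\end{proof}

\end{document}
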